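# Unitary transformations of empirical processes and the best rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many different unitary operators bring an empirical process to a distribution free limit. We ask how fast the best of them converges. For a simple hypothesis without atoms in $\mathbb R^d$, and for the Prokhorov distance in the uniform norm, the answer is sharp. No unitary operator has rate $O(1/n)$, but for every $a_n\to\infty$ some operator, not depending on $n$, has rate $a_n/n$. Any operator which does better than $n^{-1/2}$ has to use functions with infinite fourth moment.

The same holds for exponential families satisfying certain smoothness conditions, conditionally on the maximum likelihood estimator, once an explicit non-random term is added to the process. Without this term no operator improves on $n^{-1/2}$, unless the normalized score lies on a sphere. For the normal family the results are unconditional. The fast operators are shown to exist, but are not given in closed form.

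## 1. Introduction

Suppose $X_1,\dots,X_n$ are independent observations from a distribution $F$ on $\mathbb R^d$, and let $\mathcal L$ be the subspace of $L_2(F)$ of functions with mean zero. On this subspace the function-parametric empirical process is
$$v_n(\phi)=\frac1{\sqrt n}\sum_{i=1}^n\phi(X_i).$$
Khmaladze [12] proposed to base goodness of fit theory on unitary transformations of this process. For example, let $H$ consist of the functions in $L_2[0,1]$ with integral zero, and put $\psi_t=\mathbf 1_{[0,t]}-t$. If $K$ maps $H$ unitarily onto $\mathcal L$, then
$$\tilde v_n(t)=v_n(K\psi_t)\tag{1}$$
has the covariance of the standard Brownian bridge, whatever $F$ may be. Since $K$ is onto, no direction of local alternatives is lost.

It is pointed out in [12], Section 3.4, that the operator is far from unique, and in Section 4 of that paper the speed of convergence is examined by simulation. Here we determine how much speed the non-uniqueness can buy. Denote by $\pi_n(K)$ the Prokhorov distance, in the uniform norm, between the process (1) and the Brownian bridge. The following special case of Theorems 2 and 3 shows the form of the answer.

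**Proposition 1.** *Suppose $F$ has no atoms. Then $n\pi_n(K)\to\infty$ for every unitary $K:H\to\mathcal L$. On the other hand, for every positive sequence $a_n\to\infty$ there is a unitary $K:H\to\mathcal L$ such that*
$$\pi_n(K)\le a_n/n\qquad\text{for all }n\ge1 .$$

The second statement holds in every dimension and needs no auxiliary randomization. The bridge can be replaced by a Brownian motion, or by any projected Brownian motion of [12] on a unit cube.

Let us compare this with what is known. The time change $t=F(x)$, the Rosenblatt transformation [21], the martingale transformation [11] and the rotations of [12] all have the form (1) for a suitable $H$. The first two lead to the uniform empirical process. For $d=1$ its distance from the bridge is of exact order $n^{-1/2}\log n$, by Komlós, Major and Tusnády [14]. For $d>1$ there are the upper bounds of Tusnády [22] and Rio [20], and Beck's lower bound $n^{-1/2}(\log n)^{(d-1)/2}$ [3]. A recent account is given by Cattaneo, Masini and Underwood [6], whose moment matching couplings approach the rate $n^{-1/2}$ as more moments are matched. For the rotations we know only of numerical studies, such as [1, 12, 23]. We will see in Section 4 that the rotation to the standard bridge does not pass $n^{-1/2}$ either. As far as we know, the rate has not previously been optimized over $K$.

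In finite dimensions it is classical that vanishing third moments, finite fourth moments and Cramér's condition give the rate $1/n$; see [5]. Converse statements go back to Ibragimov [9], and our lower bound uses a truncated moment of the kind studied by Hall [8]. Klartag and Sodin [13] reach $1/n$ in one dimension differently, by weighting the observations.

What is specific to (1) is that these classical conditions conflict with $K$ being onto. If all third moments vanish and fourth moments are finite, then $(K\psi_t)^2$ is orthogonal to the whole of $\mathcal L$. This gives the lower bound. The construction shows that the conflict disappears if the fourth moments diverge, however slowly.

In Section 2 we set up a framework for simple hypotheses and exponential families together. Section 3.1 contains the lower bounds, Sections 3.2 and 3.3 the construction, and Section 3.4 the consequences for testing. Section 4 gives three illustrations.

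## 2. Preliminaries: empirical processes given the estimator

We write $E$ and $\|\cdot\|$ for the integral and the $L_2$-norm with respect to $F$, and $|\cdot|$ for the Euclidean norm. Positive constants $C,c$ may change from line to line. Let $q=(q_1,\dots,q_\kappa)^T$ satisfy $Eq=0$ and $Eqq^T=I$, and put
$$\mathcal L_q=\{\phi\in L_2(F):E\phi=0,\ E\phi q=0\}.$$
Throughout the paper one of the following is assumed.

**(S)** $\kappa=0$ and $F$ has no atoms.

**(P)** $\kappa\ge1$ and all moments of $q$ are finite. For some $\nu$ the sum $q(X_1)+\dots+q(X_\nu)$ has a bounded density. On some open ball $F$ has a positive density and $q$ is continuously differentiable.

Under (P) also, $F$ has no atoms. We denote by $P_n$ the distribution of the sample given $\sum_{i\le n}q(X_i)=0$, and by $\mathbb E_n$ the corresponding expectation. In case (S) there is no conditioning and $P_n=F^n$.

If $F=F_\theta$ belongs to a full exponential family and $q$ is its normalized score, the condition says that the maximum likelihood estimator equals $\theta$. By sufficiency, $P_n$ is then the law of the sample given $\hat\theta_n=\theta$, whatever the true parameter, and $v_n(\phi)$, $\phi\in\mathcal L_q$, is the parametric empirical process. For conditional tests of fit see Lockhart [15].

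We collect some standard facts for case (P). For a bounded complex function $g$ put $\chi_g(w)=Ege^{iw\cdot q}$, and write $\chi=\chi_1$. Then $\sup_{|w|\ge c}|\chi(w)|<1$ for every $c>0$. Since $\chi_g^\nu$ is the Fourier transform of a measure with bounded density, Plancherel's identity gives
$$\int|\chi_g|^{2\nu}\,dw\le C\sup|g|^{2\nu}.\tag{2}$$
The density $p_n$ of $\sum_{i\le n}q(X_i)$ is continuous for $n\ge2\nu$. By the local limit theorem, $p_n(0)\sim(2\pi n)^{-\kappa/2}$ and $\sup p_n=O(n^{-\kappa/2})$.

Fix $n_*\ge2\nu+2$ such that $p_n(0)>0$ for all $n\ge n_*$; in case (S) put $n_*=1$. Only $n\ge n_*$ are considered. We take the version of the conditional law which is weakly continuous in the value of the sum. It is given by Bartlett's formula [2]:
$$\mathbb E_n\prod_{i=1}^ng_i(X_i)=\int\prod_{i=1}^n\chi_{g_i}(w)\,dw\Big/\int\chi^n(w)\,dw .\tag{3}$$
Under $P_n$ a pair of observations has density $p_{n-2}(-q(x_1)-q(x_2))/p_n(0)$ with respect to $F\times F$. This density is bounded by a constant $C_0$ not depending on $n$. In particular, in both cases,
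$$P_n\{X_i\in B\text{ for some }i\}\le C_0nF(B).\tag{4}$$

The next lemma is a conditional expansion of a familiar type, cf. [16], in the form we need.

**Lemma 1.** *Let $D$ be a complex function with $ED=0$, $|D|\le5$ and $\|D\|\le\lambda/\sqrt n$, where $1\le\lambda\le n^{1/4}$. Suppose that $\eta=\sqrt n\,EDq$ satisfies $|\eta|\le1$. Then, uniformly in such $D$, as $n\to\infty$,*
$$\mathbb E_n\prod_{i=1}^n\bigl(1+D(X_i)\bigr)=1-\tfrac12ED|q|^2+O\bigl(|\eta|^2+\lambda^2/n\bigr).$$

*Proof.* In case (S) the left-hand side equals 1. In case (P) the numerator in (3) is $\int(\chi+\chi_D)^n dw$, and $|\chi_D|\le n^{-1/4}$. By (2), the region $|w|>c$ contributes an exponentially small amount to both numerator and denominator.

In the remaining region put $w=y/\sqrt n$. If $c$ is small, then $|\chi|\ge1/2$ there, and
$$|\chi|^n\le e^{-|y|^2/4},\qquad|\chi^n-e^{-|y|^2/2}|\le Cn^{-1/2}|y|^3e^{-|y|^2/4}.$$
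For $\Delta=n\chi_D/\chi$, Taylor's formula and the Cauchy–Schwarz inequality give
$$|\Delta|\le C\Bigl(|y||\eta|+\frac{\lambda|y|^2}{\sqrt n}\Bigr),\qquad
\Delta=iy\cdot\eta-\tfrac12ED(y\cdot q)^2+O\Bigl(\frac{\lambda|y|^3}n\Bigr).$$
In particular, $|\Delta|\le C|y|+|y|^2/8$ for large $n$. Since $|(1+\Delta/n)^n-1-\Delta|\le|\Delta|^2e^{|\Delta|}$, the ratio (3) equals
$$1+\int\chi^n\Delta\,dy\Big/\int\chi^n\,dy+O(|\eta|^2+\lambda^2/n),$$
with integrals over $|y|\le c\sqrt n$. Replacing $\chi^n$ by $e^{-|y|^2/2}$, and $\Delta$ by its two leading terms, costs $O(|\eta|/\sqrt n+\lambda/n)$. The term $iy\cdot\eta$ then integrates to zero, and the other term gives $-\frac12ED|q|^2$ up to an exponentially small error. ∎

Now we describe the limit. Let $H$ be the orthogonal complement of finitely many functions, possibly none, in $L_2([0,1]^{d'})$, where $d'\ge 1$ is arbitrary. Let $\psi_t$ be the projection of $\mathbf 1_{[0,t]}$ on $H$. Put $V(t)=W(\psi_t)$, where $W$ is the standard function-parametric Brownian motion. This is a projected Brownian motion in the sense of [12], and it has continuous paths.

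Fix an orthonormal basis $e_1,e_2,\dots$ of $H$, and put $s_j(t)=\int_{[0,t]}e_j$. Below, the letter $\zeta$ always denotes independent standard normal variables. By the Itô–Nisio theorem [10] and the integrability of Gaussian norms,
$$V\overset d=\sum_j\zeta_js_j,\qquad\gamma_m^2:=\mathbb E\Bigl\|\sum_{j>m}\zeta_js_j\Bigr\|_\infty^2\to0 .$$
Since $\sum_js_j^2(t)$ is the variance of $V(t)$, which is at most 1, we have
$$\Bigl\|\sum_jy_js_j\Bigr\|_\infty\le|y|,\qquad\sup_t\sum_{j>m}s_j^2(t)\le\gamma_m^2.\tag{5}$$

Let $K:H\to\mathcal L_q$ be a linear isometry; we call it unitary if it is onto. For a non-random function $\beta$, denote by $\pi_n(K,\beta)$ the infimum of those $\varepsilon$ for which a sample with law $P_n$ and the process $V$ can be coupled so that
$$\mathbb P\Bigl\{\sup_t|v_n(K\psi_t)+\beta(t)-V(t)|>\varepsilon\Bigr\}\le\varepsilon .$$
The supremum is taken over rational $t$. For continuous processes this is the usual Prokhorov distance, by Strassen's theorem. Write $\pi_n(K)=\pi_n(K,0)$.

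Finally, put
$$b(\phi)=\tfrac12E\phi|q|^2,\qquad T_n(\phi)=v_n(\phi)+b(\phi)/\sqrt n,\tag{6}$$
and let $\pi_n^*(K)$ be the same distance for the corrected process $T_n(K\psi_t)$. In case (S) we have $b=0$ and $\pi_n^*=\pi_n$.

## 3. The main results and their corollaries

### 3.1. Lower bounds

We allow the operator to depend on $n$, to lose finitely many directions, and to be followed by an arbitrary recentering.

**Theorem 2.** *Let $K_n,K:H\to\mathcal L_q$ be isometries such that $K_n\psi\to K\psi$ for every $\psi\in H$. Suppose the range of $K$ has finite codimension, and let $\beta_n$ be any non-random functions.*

*(i) We have $n\,\pi_n(K_n,\beta_n)\to\infty$.*

*(ii) If $K\psi_t\in L_4(F)$ for all rational $t$, then $\liminf\sqrt n\,\pi_n(K,\beta_n)>0$.*

*(iii) In case (P), if $K$ is unitary and $|q|^2$ is not a linear combination of $1,q_1,\dots,q_\kappa$, then $\liminf\sqrt n\,\pi_n(K_n)>0$.*

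*Proof.* Let $H_0$ be the linear span of the $\psi_t$ with rational $t$, and put $\mathcal D=KH_0$. As $H_0$ is dense in $H$, the orthogonal complement $\mathcal D^\perp$ in $L_2(F)$ has finite dimension. We first show that the following is impossible:
$$\mathcal D\subset L_4(F)\quad\text{and}\quad E\phi^3=0\ \text{ for all }\phi\in\mathcal D.\tag{7}$$
By polarization, (7) gives $\phi_1\phi_2\in\mathcal D^\perp$ for all $\phi_1,\phi_2\in\mathcal D$. Fix $\phi_1\ne0$. Multiplication by $\phi_1$ is continuous from $L_2$ to $L_1$, so it maps the closure of $\mathcal D$ into $\mathcal D^\perp$, and therefore has finite rank. But $\{\phi_1\ne0\}$ contains infinitely many disjoint sets of positive probability, so the rank is infinite.

Write $\pi_n$ for the distance in question, and put $\delta_n=\pi_n+1/n$. In each part we argue by contradiction, along a subsequence on which $\pi_n\to0$. Take $\psi\in H_0$ of norm 1, put $\phi_n=K_n\psi$ and $\phi=K\psi$, and let
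$$R_n=E\min(\phi_n^4/n,\ \phi_n^2).$$
The functions $\phi_n^2$ are uniformly integrable, so $R_n\to0$. Since $\psi$ is a finite combination of the $\psi_t$, there are real numbers $\beta_n'$, equal to 0 if $\beta_n=0$, such that
$$f_n(u):=e^{iu\beta_n'}\,\mathbb E_ne^{iuv_n(\phi_n)}=e^{-u^2/2}+O(\pi_n),\qquad u=1,2.\tag{8}$$

Now we expand $f_n$. Write
$$g=e^{iu\phi_n/\sqrt n}=1+iu\phi_n/\sqrt n+r .$$
Then $|r|\le C\min(\phi_n^2/n,|\phi_n|/\sqrt n)$, so that $\|r\|^2\le CR_n/n$ and $Eg=1+O(1/n)$. Define real $A_n,B_n$ by
$$nEr=-u^2/2+A_n(u)+iB_n(u).$$
The function $\cos x-1+x^2/2$ lies between two positive multiples of $\min(x^4,x^2)$, and $|\sin x-x|\le C\min(|x|^3,x^2)$. Hence
$$cR_n\le A_n(u)\le CR_n,\qquad|B_n(u)|\le C\sqrt{R_n}\to0 .$$

Apply Lemma 1 to $D=g/Eg-1$, with $\lambda$ bounded. We have
$$\tfrac12ED|q|^2=\frac{Eg(|q|^2-\kappa)}{2Eg}=\frac{iu\,b(\phi_n)}{\sqrt n}+O\bigl(\sqrt{R_n/n}+1/n\bigr),$$
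and $\eta=\sqrt n\,Erq/Eg=O(\sqrt{R_n})$. For a better bound on $\eta$, split the integral at $|\phi_n|=M\ge1$. Since $E|q|^2\mathbf 1_{\{|\phi_n|>M\}}\le C/M$, we get $|\eta|^2\le C(M^4/n+R_n/M)$. Therefore
$$f_n(u)=\exp\Bigl\{iu\beta_n'-\frac{u^2}2+A_n(u)+iB_n(u)-\frac{iu\,b(\phi_n)}{\sqrt n}+O\Bigl(\frac{R_n}M+\frac{M^4}n\Bigr)\Bigr\},\tag{9}$$
where the implied constant does not depend on $M$.

Compare absolute values in (8) and (9), with $M$ large and fixed. This gives $R_n\le C\delta_n$. Next compare the two expressions for $f_n(2)/f_n(1)^2$, in which the terms linear in $u$ cancel. This gives $2B_n(1)-B_n(2)=O(\delta_n)$. Thus
$$R_n\le C\delta_n,\qquad|EJ_n|\le C\sqrt n\,\delta_n,\tag{10}$$
where
$$J_n=n^{3/2}\Bigl(2\sin\frac{\phi_n}{\sqrt n}-\sin\frac{2\phi_n}{\sqrt n}\Bigr).$$
Note that $J_n\to\phi^3$ in probability and $|J_n|\le4\min(|\phi_n|^3,n^{3/2})$.

(i) Suppose $n\pi_n$ is bounded. By (10), so is $nR_n=E\min(\phi_n^4,n\phi_n^2)$, and Fatou's lemma gives $\phi\in L_4$. Moreover, $E|J_n|^{4/3}\le CnR_n$, so the $J_n$ are uniformly integrable. Hence $E\phi^3=\lim EJ_n=0$. As $\psi$ was arbitrary, we arrive at (7).

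(ii) Here $\phi_n=\phi\in L_4$. If $\sqrt n\,\pi_n\to0$, then (10) and dominated convergence again give (7).

(iii) The continuous functional $b$ is not zero on $\mathcal L_q$, so we can choose $\psi$ with $b(\phi)\ne0$. Since $\beta_n'=0$, relations (8)–(10) give
$$B_n(u)=u\,b(\phi_n)/\sqrt n+O(\delta_n).$$
On the other hand, $|8\sin x-\sin2x-6x|\le C\min(x^4,x^2)$, so $8B_n(1)-B_n(2)=O(R_n)$. It follows that $6b(\phi_n)/\sqrt n=O(\delta_n)$, which rules out $\sqrt n\,\pi_n\to0$. ∎

### 3.2. Vectors with Gaussian moments

We will build the functions $Ke_j$ finitely many at a time. Call a vector function $Y=(Y_1,\dots,Y_m)^T$ *balanced* if $E|Y|^4<\infty$, $EYq^T=0$, and the moments of $Y$ of orders 1, 2 and 3 are those of a standard normal vector. The coordinates of a balanced vector are orthonormal in $\mathcal L_q$.

Put
$$\rho(Y)=\sup_{|(u,w)|\ge1}\bigl|Ee^{iu\cdot Y+iw\cdot q}\bigr| .$$
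If $\rho(Y)\le\rho<1$, Cramér's inequality ([19], Chapter I) states that
$$\bigl|Ee^{iu\cdot Y+iw\cdot q}\bigr|\le1-\tfrac18(1-\rho^2)\min\bigl(1,|(u,w)|^2\bigr).\tag{11}$$

At intermediate steps we use *randomized* vectors $Y(x,\omega)$. Here $\omega$ is uniform on $[0,1]$, and each observation receives its own independent copy of $\omega$. We keep the symbols $F$ and $E$ for the product measure and its integral. Section 2 and Lemmas 2 and 3 apply to randomized vectors without change. A vector is non-randomized unless we say otherwise.

**Lemma 2.** *Let $Y$ be balanced, with $E|Y|^4\le L$ and $\rho(Y)\le\rho<1$. Then the Prokhorov distance in $\mathbb R^m$ between $T_n(Y)$ and a standard normal vector is at most $C/n$, where $C$ depends on $Y$ only through $m$, $L$ and $\rho$.*

*Proof.* We may assume $n$ is large. Put $\bar Y=Y\mathbf 1_{\{|Y|\le\sqrt n\}}$ and
$$S=n^{-1/2}\sum_i\bar Y(X_i)+n^{-1/2}b(Y)+n^{-2}Z,$$
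where $Z$ is an independent standard normal vector. By (4), $\mathbb P\{|S-T_n(Y)|>1/n\}\le C/n$.

Let $\Lambda(z)=\mathbb Ee^{z\cdot S}$, where $z=\alpha+iu$ and $|\alpha|\le1$. We will show that, uniformly in $\alpha$,
$$\int\bigl|\Lambda(z)-e^{z\cdot z/2}\bigr|\,du\le C/n.\tag{12}$$
By Fourier inversion with $\alpha=y/|y|$, the densities of $S$ and $Z$ then differ at $y\neq0$ by at most $Ce^{-|y|}/n$. This proves the lemma.

Put $g=e^{z\cdot\bar Y/\sqrt n}$ and $\lambda=1+|u|$. Then $|g|\le e$ and
$$\Lambda(z)=\exp\Bigl\{\frac{z\cdot b(Y)}{\sqrt n}+\frac{z\cdot z}{2n^4}\Bigr\}\,\mathbb E_n\prod_ig(X_i).\tag{13}$$
Considering $|Y|\le\sqrt n$ and $|Y|>\sqrt n$ separately, we see that
$$g=\sum_{j<k}\frac{(z\cdot Y)^j}{j!\,n^{j/2}}+O\Bigl(\frac{\lambda^k|Y|^k}{n^{k/2}}\Bigr),\qquad k=1,2,4 .$$

Suppose first that $|u|\le\log n$. The case $k=4$ gives $Eg=1+z\cdot z/2n+O(\lambda^4/n^2)$. For $D=g/Eg-1$, the cases $k=1,2$ give
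$$\|D\|\le\frac{C\lambda}{\sqrt n},\qquad|\eta|\le\frac{C\lambda^2}{\sqrt n},\qquad\tfrac12ED|q|^2=\frac{z\cdot b(Y)}{\sqrt n}+O\Bigl(\frac{\lambda^2}n\Bigr).$$
By Lemma 1 the terms with $b(Y)$ cancel in (13), and $\Lambda(z)=e^{z\cdot z/2}(1+O(\lambda^4/n))$. This region contributes $O(1/n)$ to (12).

Now suppose that $|u|>\log n$, and put $\tau=\min(1,|(u/\sqrt n,w)|)$, so that $\tau\ge n^{-1/2}\log n$. Uniformly in $u$,
$$g=e^{iu\cdot Y/\sqrt n}(1+\alpha\cdot Y/\sqrt n)+O(|Y|^2/n).$$
Since $EY=0$ and $(Y,q)$ has identity covariance matrix,
$$\bigl|E(\alpha\cdot Y)e^{iu\cdot Y/\sqrt n+iw\cdot q}\bigr|\le\tau .$$
Together with (11), this gives
$$|\chi_g(w)|\le1-c\tau^2+\tau/\sqrt n+C/n\le1-c(\log n)^2/2n .$$
In case (S) the same bound holds for $|Eg|$. By (2) and (3), the expectation in (13) is at most $Cn^{\kappa/2}e^{-c(\log n)^2/4}$ in absolute value. The absolute value of the first factor in (13) has integral $O(n^{2m})$. So this region contributes $o(1/n)$ to (12). ∎

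The next lemma turns approximate balance into exact balance. It uses Lyapunov's convexity theorem in the form of [7]: given finitely many integrable functions $f$, a set $B$, and weights $\lambda_i\ge0$ with $\sum\lambda_i\le1$, there are disjoint sets $B_i\subset B$ such that $\int_{B_i}f\,dF=\lambda_i\int_Bf\,dF$ for each $f$.

Let $\mu(Y)$ be the list of the moments of $Y$ of orders 1, 2, 3 and of the entries of $EYq^T$. Let $\mu^*$ be the value this list must have for $Y$ to be balanced.

**Lemma 3.** *Suppose $E|Y^{(j)}|^4<\infty$ and $\mu(Y^{(j)})\to\mu^*$. Let $A_j$ be sets, possibly empty, with $F(A_j)\to0$, on which the $Y^{(j)}$ are uniformly bounded. Then for large $j$ there are balanced vectors $\tilde Y^{(j)}$, equal to $Y^{(j)}$ on $A_j$, such that*
$$F\{\tilde Y^{(j)}\ne Y^{(j)}\}\to0,\qquad\|\tilde Y^{(j)}-Y^{(j)}\|\to0,$$
*and the fourth moment of each coordinate increases by at most $o(1)$.*

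*Proof.* By Lyapunov's theorem, the set of all $\mu(Y)$ with $Y\in L_4$ is convex. We claim that $\mu^*$ is an interior point of this set. Otherwise there are a polynomial $\Pi$ of degree at most 3 with $\Pi(0)=0$, and a matrix $G$, not both zero, such that
$$E\Pi(Y)+EY^TGq\ge\mathbb E\Pi(Z)\qquad\text{for all }Y\in L_4,$$
where $Z$ is standard normal. Taking $Y$ constant gives $\Pi\ge\mathbb E\Pi(Z)$ everywhere. So $\Pi$ is constant, and hence zero. Taking $Y=-Gq$ then gives $G=0$, a contradiction.

Choose finitely many $Q^i\in L_4$ such that $\mu^*$ is interior to the convex hull of the points $\mu(Q^i)$. Let $\mu_j$ denote the same list of integrals, taken over the complement of $A_j$. Then $\mu_j(Q^i)-\mu_j(Y^{(j)})\to\mu(Q^i)-\mu^*$. Hence, for large $j$, there are weights $\lambda_{ij}\ge0$, tending to zero as $j\to\infty$, with
$$\sum_i\lambda_{ij}\bigl[\mu_j(Q^i)-\mu_j(Y^{(j)})\bigr]=\mu^*-\mu(Y^{(j)}).$$
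Apply Lyapunov's theorem on the complement of $A_j$, with these weights, to all the integrands involved and to the functions $1$, $|Q^i|^4$ and $|Q^i-Y^{(j)}|^2$. Replace $Y^{(j)}$ by $Q^i$ on $B_i$. The resulting vector has all the stated properties. ∎

Now we add a prescribed function to a balanced vector. The point is that the fourth moments of the *old* coordinates stay bounded while the set on which they are changed shrinks.

**Lemma 4.** *Let $Y$ be balanced, of dimension $m\ge0$. Let $h\in\mathcal L_q$ have norm 1 and be orthogonal to the coordinates of $Y$, and let $\varepsilon>0$. Then there are balanced vectors $(Y^{(M)},h^{(M)})$ such that, as $M\to\infty$,*
$$F\{Y^{(M)}\ne Y\}\to0,\qquad E|Y^{(M)}|^4=O(1),\qquad\limsup\|h^{(M)}-h\|<\varepsilon .$$

*Proof.* By truncating, projecting and normalizing $h$, we may assume that $h\in L_4$. Fix $\delta>0$ with $m\delta<\varepsilon^2$. Using the spectral decomposition, write
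$$EhYY^T=\sum_{i=1}^m\sigma_iy_iy_i^T,\qquad\sigma_i=\pm1,\quad y_i\in\mathbb R^m .$$
Put $y_0=Eh^2Y$ and $t_M=Eh^3-\delta^2M^2\sum_i\sigma_i$. Choose disjoint sets with the probabilities listed below, and on them replace $(Y,h)$ by the listed values.

| Value | Probability |
|---|---|
| $(\pm My_i,\ -\sigma_i\delta M^2)$, $i=1,\dots,m$ | $1/(2\delta M^4)$ each |
| $(-My_0,\ \pm M^2)$ | $1/(2M^5)$ each |
| $(0,\ -M^3\operatorname{sign}t_M)$ | $\lvert t_M\rvert/M^9$ |

The union $B$ of these sets has probability $O(M^{-4})$, so the contribution of the old values on $B$ to all moments up to order 4 tends to zero. The new values contribute as follows.

- The first row adds $-EhYY^T$ to $EhYY^T$, adds $m\delta$ to $Eh^2$, adds $-\delta^2M^2\sum\sigma_i$ to $Eh^3$, and adds $\sum_{i\ge1}|y_i|^4/\delta$ to $E|Y|^4$.
- The second row adds $-y_0$ to $Eh^2Y$.
- The third row adds $-t_M$ to $Eh^3$.

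All other contributions to moments of order at most 3, and to $E|Y|^4$, tend to zero. The mixed moments with $q$ tend to zero by the Cauchy–Schwarz inequality, since $\|q\mathbf 1_B\|\to0$.

Divide the last coordinate by $\sqrt{1+m\delta}$. The moment list of the resulting vector tends to $\mu^*$. The squared distance of its last coordinate from $h$ tends to $2-2/\sqrt{1+m\delta}\le m\delta$. It remains to apply Lemma 3. ∎

**Remark.** Suppose $(Y,Y')$ is balanced and $\rho(Y)<1$. Let $Z$ be a standard normal vector obtained by independent randomization, and let $0<\tau\le1$. Then $(Y,\sqrt{1-\tau^2}\,Y'+\tau Z)$ is balanced and has $\rho<1$. Indeed, its joint characteristic function with $q$, at the point $(u,u',w)$, is bounded in modulus both by $e^{-\tau^2|u'|^2/2}$ and by $|Ee^{iu\cdot Y+iw\cdot q}|+|u'|$, and (11) applies to the latter bound. For $\tau=1$ no $Y'$ is needed.

### 3.3. Construction of the operator

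**Theorem 3.** *Let $a_n>0$ and $a_n\to\infty$.*

*(i) There is a unitary operator $K:H\to\mathcal L_q$ such that the process $T_n(K\psi_t)$ has a continuous version and*
$$\pi_n^*(K)\le a_n/n\qquad\text{for all }n\ge n_* .$$

*(ii) Given a unitary $K_0:H\to\mathcal L_q$ and $\varepsilon>0$, there is a unitary $K$ which satisfies this bound for all sufficiently large $n$, and for which*
$$\sup_t\|K\psi_t-K_0\psi_t\|\le\varepsilon .$$

The idea is to insert each new direction of $\mathcal L_q$ very far along the series $\sum\zeta_js_j$, and to fill the gap with nearly Gaussian functions. For small $n$ the new term is too small to be seen, while for large $n$ Lemma 2 takes care of it. Completing a well-behaved orthonormal system by sparse insertions is an old device in the theory of orthogonal series; see [17].

Fix the sequence $a_n$. For a balanced $m$-vector $Y$, possibly randomized, consider the process
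$$\xi_n(Y)=\sum_{j\le m}T_n(Y_j)s_j+\sum_{j>m}\zeta_js_j,$$
with the $\zeta_j$ independent of everything else. Let $d_n(Y)$ be its Prokhorov distance from $V$. Call $Y$ *good* if $\rho(Y)<1$ and
$$d_n(Y)<a_n/n\qquad\text{for every }n\ge n_* .$$
The empty vector is good.

**Lemma 5.** *Let $Y$ be good, and let $Y^{(j)}$ be balanced vectors of the same dimension with bounded fourth moments. Any of these vectors may be randomized. Suppose that one of the following holds:*

*(a) $F\{Y^{(j)}\ne Y\}\to0$;*

*(b) $\limsup\rho(Y^{(j)})<1$, and $T_n(Y^{(j)})\to T_n(Y)$ in distribution for every $n$.*

*Then $Y^{(j)}$ is good for all large $j$.*

*Proof.* Under (a) we have $\rho(Y^{(j)})\to\rho(Y)$. By Hölder's inequality $\|Y^{(j)}-Y\|\to0$, so that $b(Y^{(j)})\to b(Y)$. Together with (4), this gives (b).

Under (b), Lemma 2 and (5) give $d_n(Y^{(j)})\le C/n$ for all large $j$. This is less than $a_n/n$ except for finitely many $n$. For each of those $n$, $d_n(Y^{(j)})\to d_n(Y)<a_n/n$. ∎

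Next we remove the randomization, in the spirit of [7]. Some care is needed, because the bound must be kept for all $n$ at once.

**Lemma 6.** *Let $Y$ be a good randomized $N$-vector. Consider finitely many measurable functions $\Psi(x,y)$, Lipschitz in $y$ uniformly in $x$, with $\Psi(\cdot,0)\in L_2(F)$. Then there is a good non-randomized $N$-vector $\tilde Y$ for which each norm $\|\Psi(\cdot,\tilde Y)\|$ is as close to $\|\Psi(\cdot,Y)\|$ as we wish.*

*Proof.* *Step 1.* There are sets $A\subset\mathbb R^d$ of arbitrarily small positive probability, and functions $U:A\to[0,1]^N$, such that
$$\rho_A:=\sup_{|(u,w)|\ge1}\bigl|E[e^{iu\cdot U+iw\cdot q}\mid A]\bigr|<1 .$$
In case (S), take $U$ uniformly distributed given $A$.

In case (P), take for $A$ a small ball inside the ball of that assumption. The functions $1,q_1,\dots,q_\kappa$ are linearly independent on $A$, because the law of $q$ charges no hyperplane. Choose a smooth $U$ so that they remain independent together with $U_1,\dots,U_N$. The partial derivatives of $(U,q)$ at points of $A$ then span $\mathbb R^{N+\kappa}$. Hence the map $(x_i)\mapsto\sum_{i\le N+\kappa}(U,q)(x_i)$ has full rank at some point, and a convolution power of the conditional law of $(U,q)$ has an absolutely continuous component. This gives $\rho_A<1$. The argument is the one used in [4].

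Replace $Y(x,\omega)$ by $U(x)$ for $x\in A$, let $F(A)\to0$, and apply Lemma 3 with the sets $A\times[0,1]$. By Lemma 5(a) the resulting vectors are eventually good, and they converge to $Y$ in $L_2$. So we may assume from now on that $Y(x,\omega)=U(x)$ on a fixed set $A$.

*Step 2.* Divide $\mathbb R^d$ into $J$ cells of probability $1/J$, and let $k(x)$ be the number of the cell containing $x$. Attach independent uniform labels $\omega_1,\dots,\omega_J$ to the cells, and put
$$Y^J(x)=Y(x,\omega_{k(x)}).$$
Whatever the labels, $\rho(Y^J)\le1-F(A)(1-\rho_A)$. As $J\to\infty$, the following two statements hold in probability with respect to the labels.

First, $\int\Theta(x,\omega_{k(x)})\,dF(x)\to E\Theta$ for every integrable $\Theta(x,\omega)$. For bounded $\Theta$ the left-hand side has mean $E\Theta$ and variance $O(1/J)$. The general case follows by approximation in $L_1$.

Second, for every $n$ and every bounded measurable $f$,
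$$\mathbb E_nf\Bigl(n^{-1/2}\sum_iY^J(X_i)\Bigr)\to\mathbb E_nf(v_n(Y)).$$
To see this, take two independent samples from $P_n$. Pairs of observations have bounded density, so the $2n$ points fall into different cells with probability $1-O(1/J)$. On this event their labels are independent. Hence the first two moments of the left-hand side converge to the right-hand side and to its square.

Pass to a subsequence and fix the labels so that countably many of these convergences hold simultaneously. Use the first statement for $\mu(Y)$, $E|Y|^4$, $EY|q|^2$ and $E\Psi^2(\cdot,Y)$. Use the second for all $n$ and a countable convergence determining class of functions $f$. Lemma 3 turns the $Y^J$ into balanced non-randomized vectors, with the same limits of the norms of $\Psi$. By (4) and Lemma 5(b), these vectors are eventually good. ∎

We can now make one step of the construction.

**Lemma 7.** *Let $Y$ be a good $m$-vector, let $h$ be as in Lemma 4, and let $\varepsilon>0$. Then there is a good vector $Y^+$, of dimension $N>m$ with $\gamma_N<\varepsilon$, such that*
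$$\sum_{j\le m}\|Y_j^+-Y_j\|^2+\|Y_N^+-h\|^2<\varepsilon^2,\qquad
\Bigl(E\Bigl\|\sum_{m<j\le N}Y_j^+s_j\Bigr\|_\infty^2\Bigr)^{1/2}<\gamma_m+\varepsilon.\tag{14}$$

*Proof.* By Lemmas 4 and 5(a), there is a balanced vector $(Y',h')$, as close to $(Y,h)$ in $L_2$ as we wish, in which $Y'$ is good. Obtain independent standard normal variables $Z_0,Z_1,\dots$ from $\omega$, and put $h''=\sqrt{1-\tau^2}\,h'+\tau Z_0$ with a small $\tau>0$. Consider the randomized vectors
$$Y^{[N]}=(Y',Z_{m+1},\dots,Z_{N-1},h'').$$
By the remark after Lemma 4, both $(Y',h'')$ and $Y^{[N]}$ are balanced and have $\rho<1$.

The variables $T_n(Z_j)$, $j\ge1$, are independent and exactly standard normal, and they are independent of $T_n(Y',h'')$. Therefore
$$\xi_n(Y^{[N]})\overset d=\sum_{j\le m}T_n(Y_j')s_j+T_n(h'')s_N+\sum_{j>m,\ j\ne N}\zeta_js_j .$$
Apply Lemma 2 to $(Y',h'')$ and use (5). This gives $d_n(Y^{[N]})\le C/n$, with $C$ *not depending on $N$*. The bound is less than $a_n/n$ except for finitely many $n$. For each of those $n$ we have $d_n(Y^{[N]})\to d_n(Y')<a_n/n$ as $N\to\infty$, because $\|s_N\|_\infty\to0$.

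Thus $Y^{[N]}$ is good for all large $N$. It satisfies the first inequality in (14) by the choice of $Y'$ and $h''$. By Jensen's inequality, the left-hand side of the second is at most $\gamma_m+\|s_N\|_\infty$. Fix a large $N$ and apply Lemma 6. ∎

*Proof of Theorem 3.* (i) Let $f_1,f_2,\dots$ be a dense sequence in the unit sphere of $\mathcal L_q$, with each term repeated infinitely often. Put $\varepsilon_k=2^{-k}\varepsilon_0$, where $\varepsilon_0>0$. Start from the empty vector $Y^0$.

Given a good vector $Y^{k-1}$ of dimension $m_{k-1}$, choose a unit $h\in\mathcal L_q$, orthogonal to its coordinates, such that $f_k$ lies in the span of $Y^{k-1}$ and $h$. Lemma 7, with $\varepsilon=\varepsilon_k$, gives the next good vector $Y^k$, of dimension $m_k$.

By (14) the limits $\phi_j=\lim_kY_j^k$ exist in $L_2(F)$, and
$$\sum_{j\le m_k}\|\phi_j-Y_j^k\|^2\le\varepsilon_k^2.\tag{15}$$
The $\phi_j$ are orthonormal in $\mathcal L_q$. By (14) and (15), $f_k$ is within $2\varepsilon_k$ of their span, so they form a basis. Hence $Ke_j=\phi_j$ defines a unitary operator.

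Consider the functions $\Gamma_k(x,t)=\sum_{j\le m_k}Y_j^k(x)s_j(t)$, which are continuous in $t$. By (5) and (14),
$$\Bigl\|\sup_t|\Gamma_k-\Gamma_{k-1}|\Bigr\|\le2\varepsilon_k+\gamma_{m_{k-1}},$$
and the right-hand side is summable. So $\Gamma_k$ converges, in this norm, to a function $\Gamma$ continuous in $t$. By (15), $\Gamma(\cdot,t)=K\psi_t$ for each $t$.

Under $P_n$ each observation has a bounded density with respect to $F$, and $b$ is continuous on $L_2(F)$. Therefore, for fixed $n$, the processes $\xi_n(Y^k)$ converge in probability, uniformly in $t$, to the continuous process $T_n(\Gamma(\cdot,t))$. Thus
$$\pi_n^*(K)=\lim_kd_n(Y^k)\le a_n/n .$$

(ii) Choose $m$ with $\gamma_m<\varepsilon/4$. There are balanced vectors arbitrarily close in $L_2$ to $(K_0e_1,\dots,K_0e_m)$. To obtain one, apply Lemma 4 $m$ times, each time taking for $h$ the normalized part of the next function $K_0e_j$ orthogonal to the vector already built.

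Add a small Gaussian component, as in the remark after Lemma 4, so that $\rho<1$. By Lemma 2 the resulting randomized vector is good, once $n_*$ is replaced by a sufficiently large number. Lemma 6 then gives a good non-randomized $Y^0$ with
$$\sum_{j\le m}\|Y_j^0-K_0e_j\|^2<(\varepsilon/4)^2 .$$
Run the construction from this $Y^0$, with $\varepsilon_0=\varepsilon/4$. By (5) and (15),
$$\|K\psi_t-K_0\psi_t\|\le\varepsilon/2+2\gamma_m<\varepsilon .\qquad∎$$

### 3.4. Goodness of fit statistics and the normal family

A bound on the Prokhorov distance controls many statistics at once.

**Corollary 4.** *Let $K$ be the operator of Theorem 3(i), and put $\tilde v_n(t)=T_n(K\psi_t)$. Let $S$ be a functional with Lipschitz constant 1 in the uniform norm, and suppose $S(V)$ has a density bounded by $L$. Then*
$$\sup_x\bigl|P_n\{S(\tilde v_n)\le x\}-\mathbb P\{S(V)\le x\}\bigr|\le(1+L)\,a_n/n,\qquad n\ge n_* .$$

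*Proof.* For every $\varepsilon>a_n/n$, the two statistics can be coupled to differ by at most $\varepsilon$ outside an event of probability $\varepsilon$. ∎

In particular, take for $V$ the standard bridge on $[0,1]$. Then, for any $F$ without atoms in any dimension, $\sup_t|\tilde v_n(t)|$ follows the Kolmogorov distribution to within $O(a_n/n)$. For the classical statistic on the line the error is of order $n^{-1/2}$; see [18].

**Remark.** In case (S), contiguous alternatives with score $h$ shift the limit of the transformed process by $EhK\psi_t$. For the operator of Theorem 3(ii), this differs from the shift for $K_0$ by at most $\varepsilon\|h\|$, uniformly in $t$. Thus the faster rate is compatible with almost the same local behaviour as that of the rotation in [12], or of any other unitary transformation.

For a general exponential family, Theorem 3 gives an operator for each value of the estimator separately, and we claim nothing about its dependence on that value. For the normal family one operator is enough.

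Let $F$ be the standard normal distribution on $\mathbb R^d$, and let $q$ consist of the orthonormal Hermite polynomials of degrees 1 and 2. For a sample from any non-degenerate normal law, put
$$\hat X_i=\hat\Sigma^{-1/2}(X_i-\bar X),\qquad\hat v_n(\phi)=n^{-1/2}\sum_i\phi(\hat X_i),$$
where $\hat\Sigma$ is the maximum likelihood estimator of the covariance matrix.

**Corollary 5.** *The following statements hold for the unconditional Prokhorov distance from $V$.*

*(i) For every unitary $K:H\to\mathcal L_q$, the distance of $\hat v_n(K\psi_t)$ is at least $c/\sqrt n$ for all large $n$, with some $c>0$.*

*(ii) For every such $K$ and any non-random recentering, $n$ times the distance tends to infinity.*

*(iii) For every positive sequence $a_n\to\infty$ there is a unitary $K$ for which the distance of $\hat v_n(K\psi_t)+b(K\psi_t)/\sqrt n$ is at most $a_n/n$, for all $n\ge2d+6$ and all values of the parameters.*

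*Proof.* The Wishart density with $d+1$ degrees of freedom is bounded. So (P) holds with $\nu=d+2$, and we can take $n_*=2d+6$.

Whatever the parameters, $(\hat X_1,\dots,\hat X_n)$ is independent of $(\bar X,\hat\Sigma)$ and is uniformly distributed on the set where $\sum x_i=0$ and $\sum x_ix_i^T=nI$. Since $X_i=\bar X+\hat\Sigma^{1/2}\hat X_i$, this distribution is exactly $P_n$. Finally, $|q|^2$ is a polynomial of degree 4, so it is not in the span of $1$ and the coordinates of $q$. Now apply Theorems 2 and 3. ∎

## 4. Some illustrations

Consider first the rotation of [12], Proposition 1, for a positive density $f$ on $[0,1]^d$. With $l=1/\sqrt f$, the transformed process is
$$n^{-1/2}\sum_il(X_i)\mathbf 1_{\{X_i\le t\}}$$
plus a continuous function of $t$. Its uniform distance from any continuous function is therefore at least $\max_il(X_i)/(2\sqrt n)$. Consequently $\pi_n\ge\varepsilon$ whenever
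$$P_n\{\max_il(X_i)>2\varepsilon\sqrt n\}>\varepsilon,$$
and the rate is never better than $n^{-1/2}$.

For the beta density with parameters 3 and 3, used in the simulations of [12], $F\{l>y\}$ is of order $y^{-3}$. The same inequality then gives $\pi_n\ge cn^{-1/8}$. This does not contradict the good agreement reported there. Like all our lower bounds, it concerns the law of the whole process, and an individual statistic may converge faster.

Next, the assumption on the range of $K$ in Theorem 2 cannot be dropped. In case (S), the space $(\mathbb R^d,F)$ carries a sequence of independent standard normal functions. Taking these for the $Ke_j$ gives an isometry with $\pi_n(K)=0$ for every $n$. Theorem 2(i) shows what this costs. Any isometry with $\pi_n=O(1/n)$, even along a subsequence, leaves the limit unshifted under an infinite-dimensional space of contiguous alternatives.

Finally, the correction (6) is a general form of a familiar one. For the normal family on the line, $|q|^2=(x^4+1)/2$. If $\phi(x)=x^4-6x^2+3$, then $\hat v_n(\phi)$ is $\sqrt n$ times the sample excess kurtosis, and $b(\phi)=6$. This agrees with the exact mean $-6/(n+1)$ of the excess kurtosis. Theorem 2(iii) says that no unitary operator can hide this bias, and Theorem 3 says that, once it is removed, every rate slower than $1/n$ is within reach.
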